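# Sparse One-Grab Sampling: The Smallest Sample Size to Within One Point

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jaberi, Pensky and Foroosh bounded the smallest size $r^*$ of a uniform sample that contains, with probability at least $1-\delta$, at least $\varepsilon$ points from each of $C$ structures in a population of size $N$. We replace their union bound by a hierarchy of explicit two-sided inequalities, valid for disjoint structures with arbitrary sizes and quotas. For $C\ge2$ structures of equal size and quota, $\delta\le1/2$ and $r^*<\lfloor N/2\rfloor$, a test of order $O(1+\ln\varepsilon/\ln(C/\delta))$ certifies a sample size equal to $r^*$ or $r^*+1$. For equal structures we also give a formula for $r^*$ in terms of one beta quantile, provided this quantile is at most $1/2$. Its error before rounding tends to zero when $\delta\le1/2$ is fixed, $C\to\infty$ and $\varepsilon=o(C^2/\ln^3C)$.

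**Index Terms**—One-grab sampling, sample size, probabilistic guarantees, multivariate hypergeometric distribution, double Dixie cup problem

## 1 Introduction

One-grab methods fit all the structures in a dataset from a single random subset. The subset must contain enough points of every structure, and each surplus point adds to the cost of fitting. This raises the following question:

*A population of $N$ points contains $C$ structures of $\theta$ points each. What is the least $r^*$ for which a uniform $r^*$-subset meets every structure in at least $\varepsilon$ points with probability at least $1-\delta$?*

The main theorem of Jaberi, Pensky and Foroosh [1] bounds $r^*$ by a union bound. They assess its accuracy through the second Bonferroni inequality. In the multinomial model they also show that $\frac{14}{3}C\ln(C/\delta)+2C(\varepsilon-1)$ points suffice.

We determine $r^*$ to within one point. (i) Theorem 1 encloses the success probability, for any disjoint structures, in explicit intervals of every order $K$. Order two uses the same two hypergeometric probabilities as [1]. (ii) For $C\ge2$ equal structures, $\delta\le1/2$ and $r^*<\lfloor N/2\rfloor$, Theorem 2 shows that bisection with these intervals returns $r^*$ or $r^*+1$. A bounded order suffices if $\varepsilon$ is at most a fixed power of $C/\delta$. (iii) For sparse samples and small $(\theta/N)\ln(C/\delta)$, Theorem 3 gives a formula for $r^*$ that needs no search over $r$.

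Section 2 reviews earlier work, and Section 3 states the results. Section 4 quantifies the gain over earlier bounds, Section 5 treats intersecting structures, and Section 6 concludes.

## 2 Related Work

*Inequalities.* The Bonferroni bounds of [1] are complemented by a product upper bound on the success probability. It is due to Mallows [2] in the multinomial case and follows from negative association [3] in the hypergeometric case. Proposition 1 shows that both the union bound and the product bound miss $r^*$ by an unbounded number of points. The Stein–Chen method [4] gives a Poisson approximation with an explicit error, which contains the sum of the pairwise covariances. Our expansion includes that contribution, and the higher ones, in the approximation itself.

*Limit Theorems.* With replacement, $r^*$ is a quantile in the double Dixie cup problem. Erdős and Rényi [5] found its Gumbel limit for fixed $\varepsilon$. Growing $\varepsilon$ was treated by Ivchenko (see [7]), and recently by Long [6] and by Castro and Marinho [7]. Handelman [8] studied limiting probabilities without replacement. A Gumbel limit locates $r^*$ up to a vanishing fraction of a window whose width is at least of order $C$.

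More is known for $\varepsilon=1$ with replacement. Pósfai [9] gives an expansion with error $O(1/C)$, and higher-order expansions are given in [10], [11]. We claim no novelty for that special case of Theorem 3. Our estimates hold without replacement and are uniform in the quota and the confidence level.

*Exact Computation.* Levin's representation [12] and Lebrun's algorithm [13] compute general rectangular probabilities numerically, through convolutions over all the cells. Our test uses joint probabilities of at most $K$ cells.

*Techniques.* Expanding a product of indicators around a product measure goes back to Bahadur [14], and Roos [15] bounds a related expansion for independent indicators. We use Bartlett's Fourier formula for conditioned sums (see [16]). The proof of Theorem 3 is a binomial version of analytic de-Poissonization [17].

## 3 Proposed Method

### 3.1 Definitions and Notations

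The population contains disjoint structures of sizes $\theta_1,\dots,\theta_C$, with quotas $1\le\varepsilon_i\le\theta_i$. Any remaining points are gross outliers. A uniform $r$-subset contains $d_i$ points of structure $i$. Put

$$I_i=\mathbf 1\{d_i<\varepsilon_i\},\qquad \Delta_i=EI_i,\qquad F(r)=P(I_1=\dots=I_C=0).$$

The function $F$ is nondecreasing, and $r^*=\min\{r:F(r)\ge1-\delta\}$ for $0<\delta<1$.

For $1\le r\le N-1$, let $p=r/N$, $q=1-p$, $\sigma^2=Npq$ and $X_i\sim\mathrm{Bin}(\theta_i,p)$. Define

$$\beta_i=P(X_i<\varepsilon_i),\quad M_i=\varepsilon_i\,q\,P(X_i=\varepsilon_i),\quad \alpha=\max_i\frac{\theta_i}{N},\quad L=\ln\frac{eC}{\delta}.$$

We call the structures *equal* if all $\theta_i=\theta$ and all $\varepsilon_i=\varepsilon$, and we then drop the subscripts. In that case $\alpha\le1/C$. The setting of [1] is $\alpha=1/C$.

### 3.2 The Hypergeometric Model

#### 3.2.1 Lower and Upper Bounds

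For $S\subseteq\{1,\dots,C\}$, let $m_S=E\prod_{i\in S}(I_i-\beta_i)$. Set

$$F_K(r)=\sum_{|S|\le K}(-1)^{|S|}m_S\prod_{i\notin S}(1-\beta_i),$$

$$u_i=\max\Big\{\frac{M_i}{\sigma},\ \sqrt{2\alpha}\,(\Delta_i+\beta_i)\Big\},\qquad \gamma=\sum_{i=1}^Cu_i .$$

**Theorem 1.** *For disjoint structures with arbitrary sizes and quotas, all $1\le r\le N-1$ and all integers $K\ge1$,*

$$|F(r)-F_K(r)|\le R_K(r):=6\sum_{k=K+1}^{C}\frac{k^{k/2}}{k!}\,\gamma^k. \tag{1}$$

*In particular, $R_K(r)\le6\gamma^{K+1}/(1-\gamma)$ when $\gamma<1$.*

All proofs are in the Appendix.

For equal structures and $|S|=k$, we have $m_S=\sum_{j=0}^k\binom kj(-\beta)^{k-j}\Delta^{(j)}$, where

$$\Delta^{(j)}=E(I_1\cdots I_j)=\sum_{l=0}^{j(\varepsilon-1)}a_{j,l}\binom{N-j\theta}{r-l}\Big/\binom Nr .$$

Here $a_{j,l}$ is the coefficient of $z^l$ in $\big(\sum_{x<\varepsilon}\binom\theta xz^x\big)^j$, which does not depend on $r$. Thus $F_K(r)$ involves $O(K^2\varepsilon)$ terms, whatever $N$ and $C$ are. Writing $\Delta'=\Delta^{(2)}$ as in [1], we obtain

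$$F_2=(1-\beta)^C-C(1-\beta)^{C-1}(\Delta-\beta)+\binom C2(1-\beta)^{C-2}(\Delta'-2\beta\Delta+\beta^2).$$

For $C\ge2$ equal structures, fixed $\delta\le1/2$ and $r^*\le r\le N/2$, inequality (11) below gives $\gamma=O(\sqrt{\ln C/C})$. Each additional order therefore gains a factor that vanishes as $C$ grows.

#### 3.2.2 The Sample Size

Say that $r$ *passes* if $F_K(r)-R_K(r)\ge1-\delta$.

**Algorithm 1.** Certified Sample Size

> **Input:** $N,C,\theta,\varepsilon,\delta,K$
> Set $r_{\min}:=0$ and $r_{\max}:=\lfloor N/2\rfloor$
> **if** $r_{\max}$ does not pass **then return** $N$
> **while** $r_{\max}-r_{\min}>1$ **do**
>   $r:=\lfloor(r_{\min}+r_{\max})/2\rfloor$
>   **if** $r$ passes **then** $r_{\max}:=r$ **else** $r_{\min}:=r$
> **return** $r_{\max}$

By Theorem 1, the output is a sufficient sample size for every $K\ge1$. The next theorem shows that a small $K$ wastes at most one point.

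**Theorem 2.** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. Consider $C\ge2$ equal structures with $\delta\le1/2$ and $r^*<\lfloor N/2\rfloor$, and put $a=(1-\alpha)/(1+\alpha)$. Algorithm 1 returns $r^*$ or $r^*+1$ if $K\ge C$ or*

$$\big(c_1\delta^{a}\sqrt{\alpha L}\big)^{K+1}\le\frac{\alpha\delta}{\sqrt{\varepsilon+L}}. \tag{2}$$

*In particular, it does so in each of the following cases:*

*(i) $K\ge c_2+2\ln\varepsilon/\ln\frac1{\alpha\delta}$;*

*(ii) $K=2$, $\alpha L\le1$ and $\delta^4\alpha L^3(\varepsilon+L)\le c_3$.*

#### 3.2.3 A Formula Without Search

Let $B(z)=\sum_{x\ge\varepsilon}\binom\theta xz^x(1-z)^{\theta-x}$. On $[0,1]$ this is the distribution function of $\mathrm{Beta}(\varepsilon,\theta-\varepsilon+1)$. Define $p_0\in(0,1)$ by $B(p_0)=(1-\delta)^{1/C}$, put $q_0=1-p_0$, and set

$$\rho=Np_0-\frac{(\theta-1)p_0-\varepsilon+1}{2}+\frac{(C-1)\,\varepsilon\binom\theta\varepsilon p_0^{\varepsilon}q_0^{\theta-\varepsilon+1}}{2(1-\delta)^{1/C}}. \tag{3}$$

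The first term is the expected sample size needed when points are kept independently. The second corrects the law of a single count, and the third accounts for competition between structures.

**Theorem 3.** *There are absolute constants $c_4,c_5>0$ with the following property. Consider equal structures with either $C\ge2$ and $\delta\le1/2$, or $C=1$ and $\delta\le1/3$. If $p_0\le1/2$ and $\alpha L\le c_4$, then*

$$r^*=\lceil\rho+\xi\rceil\quad\text{for some }\xi\text{ with}\quad|\xi|\le c_5\,\alpha L^{3/2}\sqrt{\varepsilon+L}. \tag{4}$$

Since $\alpha\le1/C$, the error bound tends to zero when $\delta$ is fixed, $C\to\infty$ and $\varepsilon=o(C^2/\ln^3C)$. Then $r^*=\lceil\rho\rceil$ unless $\rho$ is within $o(1)$ of an integer.

### 3.3 The Multinomial Model

**Corollary 1.** *For sampling with replacement, Theorem 1 holds for all $r\ge1$ with $q=1$, $\sigma^2=r$ and $X_i\sim\mathrm{Poisson}(r\theta_i/N)$. Theorem 3 holds without the condition on $p_0$, with*

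$$\rho=\frac\lambda\alpha-\frac{\lambda-\varepsilon+1}{2}+\frac{(C-1)\lambda^\varepsilon e^{-\lambda}}{2(\varepsilon-1)!\,(1-\delta)^{1/C}}, \tag{5}$$

*where $\lambda$ solves $P(\mathrm{Poisson}(\lambda)\ge\varepsilon)=(1-\delta)^{1/C}$.*

## 4 Analytical Evaluation

*Accuracy of Earlier Bounds.* For equal structures, let $r_U$ be the least $r$ with $C\Delta\le\delta$. This is the best sample size that Theorem 1 of [1] can certify, even if $\Delta$ is evaluated exactly. Let $r_M$ be the least $r$ with $(1-\Delta)^C\ge1-\delta$, the lower bound given by [2], [3].

**Proposition 1.** *Fix $\delta\in(0,1/2]$ and let $C\to\infty$, with $N,\theta,\varepsilon$ varying subject to $p_0\le1/3$. Then, with constants depending only on $\delta$,*

$$r_U-r^*=\Theta\big(\alpha^{-1}\sqrt{1+\varepsilon/L}\big),\qquad r^*-r_M=\Theta\big(\sqrt{L(\varepsilon+L)}\big).$$

If in addition $\varepsilon$ is fixed and $N=C\theta$, the errors for large $C$ are as follows.

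| Method | Error in the sample size |
|---|---|
| Union bound [1] | $\Theta(C)$ too many points |
| Product bound [2], [3] | $\Theta(\ln C)$ too few points |
| Algorithm 1 with $K=2$ | at most one extra point |
| Formula (3) | $O(\ln^2C/C)$ before rounding |

*An Illustration.* For $C=1/\alpha=365$, $\varepsilon=1$ and $\delta=1/2$, formula (5) gives $\rho\approx2287.59-3.13+2.17\approx2286.6$. This agrees with the known median, $2287$, of the number of people needed to cover all birthdays.

## 5 Application Example: Intersecting Structures

Lines, planes and subspaces may share points, and usually only a lower bound on their sizes is known. A standard switching argument shows that the equal, disjoint configuration is the worst case.

**Proposition 2.** *Let $C\theta\le N$. Among all families of $C$ subsets with at least $\theta$ points each and common quota $\varepsilon$, disjoint subsets of size $\theta$ minimize the success probability for every $r$.*

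Under the assumptions of Theorem 2, the output of Algorithm 1 is therefore sufficient for all these families. No uniform sample that is two points smaller has this property.

## 6 Discussion and Conclusion

Centering the inclusion–exclusion formula turns the bounds of [1] into a test that is accurate to one point. The constants in the test are explicit. We have not optimized or evaluated $c_1,\dots,c_5$, and the validity of the algorithm's output does not depend on them. Theorem 1 covers all sampling fractions and unequal structures, whereas one-point accuracy is proved for equal structures and samples smaller than half the population.

## Appendix

The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $c$ involve only absolute constants, except in Section E. We use the following standard facts.

**(F1)** For $1\le j<n$, $P(\mathrm{Bin}(n,j/n)=j)\ge(8j(1-j/n))^{-1/2}$ [18, Ch. 10, Lemma 7].

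**(F2)** By negative association [3], $E\prod_{i\in S}I_i\le\prod_{i\in S}\Delta_i$ and $F(r)\le\prod_i(1-\Delta_i)$.

**(F3)** A binomial or hypergeometric variable $X$ with mean $\lambda$ satisfies $P(X\le\lambda-y)\le e^{-y^2/(2\lambda)}$ for $y\ge0$ [19]. If $X$ is binomial with $p\le1/2$ and variance $v$, then $Ee^{-t(X-\lambda)}\le e^{vt^2/2}$ for $t\ge0$, because negative tilting decreases the variance. Hence $P(X\le\lambda-y)\le e^{-y^2/(2v)}$ in this case.

**(F4)** If the mean of a binomial variable is an integer, it is a median [20]. If $X\sim\mathrm{Bin}(\theta,p)$ with $p\le1/2$, then $P(X\le\theta p)\ge1/4$. This is [21] for $\theta\ge3$, and follows from $q^\theta\ge1/4$ for $\theta\le2$.

### A. Proof of Theorem 1

For $|t|\le\pi$, put $w=e^{\mathrm it}$, $s=|w-1|$ and $\chi=q+pw$. Let $b=P(\mathrm{Bin}(N,p)=r)$ and

$$\langle g\rangle=\frac1{2\pi b}\int_{-\pi}^{\pi}g(t)\,dt .$$

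Keep each point independently with probability $p$. Conditioned on having size $r$, the resulting sample is uniform. Fourier inversion therefore gives, for any functions $g_i$,

$$E\prod_{i\in S}g_i(d_i)=\Big\langle w^{-r}\chi^{N-\sum_{i\in S}\theta_i}\prod_{i\in S}E\big[g_i(X_i)w^{X_i}\big]\Big\rangle. \tag{6}$$

Since $|\chi|^2=1-pqs^2$ and $s\ge2|t|/\pi$, for real $n>0$ we have

$$|\chi|^n\le e^{-npqs^2/2},\qquad \frac1{2\pi}\int_{-\pi}^\pi|\chi|^n\,dt\le\sqrt{\frac{\pi}{8npq}}. \tag{7}$$

The first inequality implies $s^k|\chi|^{Nk/(2k+2)}\le(2(k+1)/(e\sigma^2))^{k/2}$. Apply the second to the remaining factor $|\chi|^{N/(2k+2)}$, and use $1/b\le\sqrt8\,\sigma$ from (F1). For integers $k\ge0$ this gives

$$\langle s^k|\chi|^{N/2}\rangle\le\sqrt{2\pi(k+1)}\,\Big(\frac{2(k+1)}{e\sigma^2}\Big)^{k/2}. \tag{8}$$

For $k\ge1$, the right side is at most $6k^{k/2}\sigma^{-k}$, because $(k+1)(2/e)^k<2$ and $(k+1)^k\le ek^k$.

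**Lemma 1.** *If $|S|=k\ge1$, then $|m_S|\le6k^{k/2}\prod_{i\in S}u_i$.*

*Proof.* Fix a structure and omit its subscript. Let $X^-$ and $X^+$ be independent, with the laws of $X$ given $X<\varepsilon$ and given $X\ge\varepsilon$. Then

$$\beta(1-\beta)E(X^+-X^-)=E[\theta p-X;\,X<\varepsilon]=M.$$

The last equality follows by summing the identity

$$(\theta p-x)P(X=x)=q\big[(x+1)P(X=x+1)-xP(X=x)\big].$$

Since $X^+>X^-$, we have $|w^{X^-}-w^{X^+}|\le s(X^+-X^-)$. Thus

$$\big|E[(\mathbf 1\{X<\varepsilon\}-\beta)w^X]\big|=\beta(1-\beta)\big|E(w^{X^-}-w^{X^+})\big|\le sM .$$

If $\sum_{i\in S}\theta_i\le N/2$, the lemma now follows from (6) and (8). Otherwise $2\alpha k>1$. Expanding the product and applying (F2) then gives

$$|m_S|\le E\prod_{i\in S}(I_i+\beta_i)\le\prod_{i\in S}(\Delta_i+\beta_i)\le k^{k/2}\prod_{i\in S}u_i.\qquad\square$$

Expanding $F(r)=E\prod_i[(1-\beta_i)-(I_i-\beta_i)]$ shows that $|F-F_K|\le\sum_{|S|>K}|m_S|$. Now (1) follows from Lemma 1 and $\sum_{|S|=k}\prod_{i\in S}u_i\le\gamma^k/k!$. The last assertion follows from $k^{k/2}\le k!$. ∎

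### B. Proof of Theorem 2

The structures are equal and $\alpha\le1/2$. Write $\lambda=\theta p$ and $v=\theta pq=\alpha\sigma^2$. Formula (6) and the case $k=0$ of (8) give the first inequality below. Fourier inversion and (7) give the second:

$$P(d=x)\le\sqrt{2\pi}\,P(X=x)\le\frac{\pi}{2\sqrt v}. \tag{9}$$

We first show that one extra point increases $F$ by a definite amount.

**Lemma 2.** *For $1\le r\le N-1$,*

$$F(r+1)-F(r)\ge\frac{F(r)^2(1-F(r))}{2\pi}\sqrt{\frac\alpha r}.$$

*Proof.* We may assume $0<F(r)<1$, so that $r\ge\varepsilon$ and $0<\Delta<1$. Given $d_1=x$, the other sampled points form a uniform $(r-x)$-subset of the rest of the population. The conditional probability that all other quotas are met is therefore nonincreasing in $x$. At $x=\varepsilon-1$, if this value is possible, it is at least $F(r)$. Summing over the structure that the next point completes gives

$$F(r+1)-F(r)\ge CF(r)\,P(d=\varepsilon-1)\,\frac{\theta-\varepsilon+1}{N-r}.$$

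Put $g(x)=(\theta-x)(r-x)P(d=x)/N$. The hypergeometric recurrence gives $g(x)-g(x-1)=(\lambda-x)P(d=x)$. Hence

$$g(\varepsilon-1)=E[\lambda-d;\,d<\varepsilon]=\Delta(1-\Delta)\big(E[d\mid d\ge\varepsilon]-E[d\mid d<\varepsilon]\big).$$

The difference of conditional means is at least $E|d-\varepsilon+\frac12|$. Adding an independent uniform variable on $[-\frac12,\frac12]$ to $d$ leaves this expectation unchanged. By (9), the resulting density is at most $\pi/(2\sqrt v)$. A variable with density at most $m$ has mean absolute value at least $1/(4m)$, so $E|d-\varepsilon+\frac12|\ge\sqrt v/(2\pi)$. Therefore

$$F(r+1)-F(r)\ge\frac{CF(r)\,g(\varepsilon-1)}{\sigma^2}\ge\frac{F(r)\,C\Delta(1-\Delta)\sqrt\alpha}{2\pi\sigma}.$$

Finally, $C\Delta\ge1-F(r)$, $1-\Delta\ge F(r)$ and $\sigma^2\le r$. $\square$

Next we bound $\gamma$ in terms of the hypergeometric tail.

**Lemma 3.** *If $p\le1/2$, then $\gamma\le5C\beta\sqrt{\alpha\ln(e/\beta)}$ and $\beta\le31\Delta^a$.*

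*Proof.* Jensen's inequality and (F3) give

$$e^{tM/\beta}\le E[e^{-t(X-\lambda)}\mid X<\varepsilon]\le e^{vt^2/2}/\beta\qquad(t\ge0).$$

Optimizing over $t$ yields $M/\sigma\le\beta\sqrt{2\alpha\ln(1/\beta)}$. Together with $\Delta\le\sqrt{2\pi}\,\beta$, which follows from (9), this proves the first claim.

For the second, take an integer $0\le x\le\lambda$. Put $y=\lambda-x$, $n=N-\theta$ and $j=r-x=np+y$, so that $0<j\le r\le n$. The relative entropy of $\mathrm{Bernoulli}(j/n)$ with respect to $\mathrm{Bernoulli}(p)$ is at most $(j/n-p)^2/(pq)$. By (F1), or directly if $j=n$,

$$P(\mathrm{Bin}(n,p)=j)\ge(8r)^{-1/2}e^{-y^2/(npq)}.$$

Also $b\le\sqrt{\pi/(4r)}$ by (7), and $npq=v(1-\alpha)/\alpha$. Using (F3), we obtain

$$\frac{P(d=x)}{P(X=x)}=\frac{P(\mathrm{Bin}(n,p)=j)}{b}\ge\frac{P(X\le x)^{1/a-1}}{\sqrt{2\pi}}.$$

Multiply by $P(X=x)$ and sum over $x\le x_0=\min(\varepsilon-1,\lfloor\lambda\rfloor)$. Comparison with the integral of $u^{1/a-1}$ gives $\Delta\ge a\,P(X\le x_0)^{1/a}/\sqrt{2\pi}$. By (F4), $P(X\le x_0)\ge\beta/4$. Since $1/3\le a\le1$ and $12\sqrt{2\pi}<31$, the claim follows. $\square$

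We now prove the theorem. Either $F(r^*)\ge1-\delta/2$, or Lemma 2 applies with $F(r^*)\ge1/2$ and $1-F(r^*)\ge\delta/2$. In both cases, every $r>r^*$ satisfies

$$F(r)-(1-\delta)\ge\frac{\delta}{16\pi}\sqrt{\frac\alpha{r^*}}\gtrsim\frac{\alpha\delta}{\sqrt{\varepsilon+L}}. \tag{10}$$

Here we used $r^*\lesssim(\varepsilon+L)/\alpha$. Indeed, $\alpha r\ge\max(2\varepsilon,8L)$ implies $C\Delta\le\delta$ by (F3).

For $r^*\le r\le N/2$, (F2) gives $C\Delta\le-\ln(1-\delta)\le2\delta$. Lemma 3 then gives $\beta\le62(\delta/C)^a$. The function $x\sqrt{\ln(e/x)}$ increases on $(0,1]$, and $C^{1-a}\le C^{2/C}<3$. Hence

$$\gamma\lesssim\delta^a\sqrt{\alpha L}. \tag{11}$$

If $c_1$ is large enough, (2) and (11) imply that $\gamma\le1/2$ and that $2R_K\le24\gamma^{K+1}$ is at most the margin in (10). If $K\ge C$, then $R_K=0$. In either case every $r$ with $r^*<r\le N/2$ passes, because $F_K-R_K\ge F-2R_K$. No $r<r^*$ passes. The algorithm therefore maintains $r_{\min}\le r^*\le r_{\max}$ and returns $r^*$ or $r^*+1$.

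For (i), put $\Lambda=\ln(1/(\alpha\delta))$, so that $L\le1+\Lambda$. If $\Lambda$ exceeds an absolute constant $\Lambda_0$, then

$$c_1\delta^a\sqrt{\alpha L}\le c_1e^{-\Lambda/3}\sqrt{1+\Lambda}\le e^{-\Lambda/4},\qquad \varepsilon+L\le\varepsilon e^\Lambda .$$

Thus (2) holds when $K\ge5+2\ln\varepsilon/\Lambda$. If $\Lambda\le\Lambda_0$, then $C\le e^{\Lambda_0}$. So $c_2=\max(5,e^{\Lambda_0})$ works in both cases.

For (ii), $\alpha L\le1$ gives $\delta^a\le\delta^{1-2\alpha}\le e^2\delta$. Substituting this in (2) with $K=2$ and squaring gives the stated sufficient condition. ∎

### C. Proof of Theorem 3

In this section put

$$\lambda=\theta p_0,\quad\beta_0=1-B(p_0),\quad D=\sqrt{\lambda L},\quad h=p_0/D,\quad\kappa=\alpha L,\quad f=B^C.$$

Then $p_0/(Nh^2)=\kappa$ and $Nh=D/\kappa$. We take $c_4$ small, so that $\alpha\le1/6$ and $N\ge6$.

*Step 1: Estimates for $f$.* The assumptions give $\delta/C\le\beta_0\le\min(2\delta/C,1/3)$. Hence $L\lesssim\ln(1/(2\beta_0))\le\ln(1/\beta_0)\le L$.

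Let $X_0\sim\mathrm{Bin}(\theta,p_0)$. Markov's inequality gives $\varepsilon\le2\lambda$. From $\beta_0\ge q_0^\theta\ge4^{-\lambda}$ we obtain $\lambda\gtrsim L$ and $\lambda\ge\ln3/\ln4$. As $L>2$, it follows that $D\ge1$ and $h\le p_0$. By (F3), $\lambda-\varepsilon+1\le\sqrt2\,D$. Together these bounds give $\lambda\asymp\varepsilon+L$.

Let $\zeta$ be complex with $|\zeta|\le h$. The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ gives, for $0\le x<\varepsilon$,

$$\big|(1+\zeta/p_0)^x(1-\zeta/q_0)^{\theta-x}\big|\le\exp\big(2|x-\lambda|/D+2\lambda/D^2\big).$$

Sum against $P(X_0=x)$ and apply Hölder's inequality. With $t=2L/D\lesssim1$,

$$|1-B(p_0+\zeta)|\le e^2\beta_0^{1-1/L}\big(Ee^{t|X_0-\lambda|}\big)^{1/L}\lesssim\beta_0. \tag{12}$$

The last step uses $\beta_0^{-1/L}\le e$ and $Ee^{t|X_0-\lambda|}\le2\exp(\lambda(e^t-1-t))\le2e^{cL}$. Thus $|f-1|\le(1+c\beta_0)^C-1\lesssim\delta$ on this disc. By Cauchy's estimates,

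$$|f^{(k)}(z)|\lesssim\delta h^{-k}\qquad(|z-p_0|\le h/2,\ 1\le k\le4). \tag{13}$$

The beta density is log-concave, so $-\ln(1-B)$ is convex on $[0,1)$. At $p_1=(\varepsilon-1)/\theta$, (F4) gives $1-B(p_1)\ge1/2$. Hence $p_1<p_0$, and

$$\frac{B'(p_0)}{\beta_0}\ge\frac{\ln(1/(2\beta_0))}{p_0-p_1}\gtrsim\frac{\theta L}{D}=\frac1h,\qquad\text{so that}\quad f'(p_0)\asymp\frac\delta h. \tag{14}$$

*Step 2: From $f$ to $F$.* We show that if $p=r/N$ satisfies $|p-p_0|\le h/4$, then

$$F(r)=f(p)-\frac{pq}{2N}f''(p)+O(\delta\kappa^2). \tag{15}$$

For such $p$ we have $3p_0/4\le p\le5p_0/4\le5/8$, so $D^2/\sigma^2\asymp\kappa$.

Use the notation of Section A and put $z_t=pw/\chi$, so that $|z_t-p|=pqs/|\chi|$. For a polynomial $g$ of degree at most $N$, define

$$\mathcal Ag=\langle w^{-r}\chi^Ng(z_t)\rangle .$$

We have $\chi^\theta(1-B(z_t))=E[w^X;\,X<\varepsilon]$. By (6), $\mathcal A[(1-B)^k]=\Delta^{(k)}$ for $k\le C$. Inclusion–exclusion then gives $\mathcal Af=F(r)$.

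Let

$$\tilde f=\sum_{0\le k\le1/(2\alpha)}\binom Ck(B-1)^k .$$

By (F2), (9) and (12), $\Delta^{(k)}\le(c\delta/C)^k$. Using (12) again, both $|\mathcal A(f-\tilde f)|$ and $\sup_{|z-p_0|\le h}|f-\tilde f|$ are at most

$$\sum_{k>1/(2\alpha)}\frac{(c\delta)^k}{k!}\le\sum_{k\ge1}(2\alpha k)^2\frac{(c\delta)^k}{k!}\lesssim\delta\alpha^2 .$$

Let $T$ be the cubic Taylor polynomial of $f$ at $p$. We claim that

$$\big|\chi^N(\tilde f-T)(z_t)\big|\lesssim\delta\,(\alpha^2+D^4s^4)\,|\chi|^{N/2}. \tag{16}$$

If $Ds\le1/10$, then $|\chi|\ge1/2$ and $|z_t-p|\le\frac52hDs\le h/4$. In this case (16) follows from (13) and the bound on $f-\tilde f$.

If $Ds>1/10$, we estimate the two polynomials separately:

$$|\chi^N(\tilde f(z_t)-1)|\le\sum_{1\le k\le1/(2\alpha)}\binom Ck(1-B(p))^k|\chi|^{N-k\theta}\lesssim\delta|\chi|^{N/2},$$

$$|\chi^N(T(z_t)-1)|\lesssim\delta\sum_{k=0}^3(Ds)^k|\chi|^{N-k}.$$

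Since $N\ge6$, these prove (16). Integrating (16) with (8) gives $F(r)=\mathcal AT+O(\delta\kappa^2)$.

Fourier inversion gives $\mathcal A[z^j]=\binom{N-j}{r-j}/\binom Nr$. Therefore

$$\mathcal AT=f(p)-\frac{pq\,f''(p)}{2(N-1)}+\frac{pq(q-p)f'''(p)}{3(N-1)(N-2)}.$$

By (13), the last term is $O(\delta\kappa^2h/p_0)=O(\delta\kappa^2)$. Replacing $N-1$ by $N$ in the middle term costs $O(\delta\kappa/N)$, and $1/N\le\kappa$. This proves (15).

*Step 3: Inversion.* Since $B'(z)=\varepsilon\binom\theta\varepsilon z^{\varepsilon-1}(1-z)^{\theta-\varepsilon}$ and $f''/f'=B''/B'+(C-1)B'/B$, formula (3) says that

$$\rho=Np_0+\frac{p_0q_0f''(p_0)}{2f'(p_0)}.$$

By (13) and (14), $\rho=Np_0+O(D)$. If $r$ is an integer with $|r-\rho|<2D$, then $|p-p_0|\lesssim D/N=\kappa h$. For small $c_4$, (15) therefore applies.

By (13), replacing $f(p)$ by its tangent at $p_0$ costs $O(\delta\kappa^2)$. The derivative of $z(1-z)f''(z)/(2N)$ is $O(\delta\kappa/h)$ between $p$ and $p_0$. Evaluating the second term of (15) at $p_0$ thus also costs $O(\delta\kappa^2)$. Since $f'(p_0)/N\asymp\delta\kappa/D$, we obtain

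$$F(r)-(1-\delta)=\frac{f'(p_0)}{N}\big(r-\rho+O(\kappa D)\big)\qquad(|r-\rho|<2D). \tag{17}$$

Let $\eta=c\kappa D$, with $c$ larger than the implied constant, and take $c_4$ so small that $\eta<D$. Then (17) applies to $r=\lceil\rho+\eta\rceil$, giving $F(r)\ge1-\delta$. It also applies to $r=\lceil\rho-\eta\rceil-1$, giving $F(r)<1-\delta$. Hence $\lceil\rho-\eta\rceil\le r^*\le\lceil\rho+\eta\rceil$. Since $\kappa D\asymp\alpha L^{3/2}\sqrt{\varepsilon+L}$, this is (4). ∎

### D. Proof of Corollary 1

Replace $N$ and $\theta_i$ by $mN$ and $m\theta_i$, and let $m\to\infty$. For fixed $r$, the counts converge to multinomial counts, each $X_i$ converges to a Poisson variable, and $\sigma^2\to r$. Thus (1) passes to the limit.

For equal structures, $m\theta p_0\to\lambda$ and $p_0\to0$, and (3) converges to (5). The factor $f'(p_0)/(mN)$ has a positive limit by the formula for $B'$. The constants in (17) are absolute, so (17) also passes to the limit. The last paragraph of Section C then applies unchanged. ∎

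### E. Proof of Proposition 1

Use the notation of Section C, and allow constants to depend on $\delta$. We have $\kappa\le L/C\to0$ and $D\gtrsim L\to\infty$.

The number $r_M$ is the smallest sample size for one structure with failure probability $\beta_0$. Theorem 3 applies to that problem with the same $p_0$, and gives (3) without its last term. By (14),

$$r^*-r_M=\frac{(C-1)p_0q_0B'(p_0)}{2B(p_0)}+O(1+\kappa D)\asymp D\asymp\sqrt{L(\varepsilon+L)}.$$

Similarly, $r_U$ is the smallest sample size for one structure with failure probability $\delta/C$. Define $p_U\ge p_0$ by $1-B(p_U)=\delta/C$. Convexity of $-\ln(1-B)$, (14) and $\beta_0\le2\delta/C$ give $p_U-p_0\lesssim h$.

Conversely, $C\beta_0\to-\ln(1-\delta)>\delta$, so $\beta_0-\delta/C\gtrsim\beta_0$. By (12) and Cauchy's estimate, $B'\lesssim\beta_0/h$ on $[p_0,p_0+h/2]$. Hence $p_U-p_0\gtrsim h$.

Since $h=o(p_0)$, eventually $p_U\le1/2$ and Theorem 3 applies. It gives

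$$r_U-r^*=N(p_U-p_0)+O(D)\asymp D/\kappa\asymp\alpha^{-1}\sqrt{1+\varepsilon/L}.\qquad∎$$

### F. Proof of Proposition 2

Shrinking every structure to $\theta$ points cannot increase the success probability. Suppose a point $x$ then lies in structure 1 and in another structure. Since $C\theta\le N$, some point $y$ lies in none. Replace $x$ by $y$ in structure 1.

Condition on the sample outside $\{x,y\}$. The replacement matters only if exactly one of $x,y$ is sampled, and then each is equally likely. Before the replacement, let $U_1\ge U_0$ indicate whether structure 1 meets its quota with and without $x$. Let $V_1\ge V_0$ indicate the same for all the other structures together.

The conditional success probability changes from $(U_1V_1+U_0V_0)/2$ to $(U_0V_1+U_1V_0)/2$. It decreases by $(U_1-U_0)(V_1-V_0)/2\ge0$. Each replacement enlarges the union of the structures, so repeating it ends with disjoint structures. ∎

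## References

[1] M. Jaberi, M. Pensky, and H. Foroosh, "Sparse one-grab sampling with probabilistic guarantees," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 41, 2019, doi: 10.1109/TPAMI.2018.2871850.

[2] C. L. Mallows, "An inequality involving multinomial probabilities," *Biometrika*, vol. 55, pp. 422–424, 1968.

[3] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, pp. 286–295, 1983.

[4] A. D. Barbour, L. Holst, and S. Janson, *Poisson Approximation*. Oxford, U.K.: Clarendon Press, 1992.

[5] P. Erdős and A. Rényi, "On a classical problem of probability theory," *Magyar Tud. Akad. Mat. Kutató Int. Közl.*, vol. 6, pp. 215–220, 1961.

[6] C. D. Long, "Terminal defects, growing multiplicity, and variance extremality in the double Dixie cup problem," arXiv:2604.25108, 2026.

[7] M. E. Castro and R. Marinho, "Cutoff profile for the coupon collector with many collections," arXiv:2610.33199, 2026.

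[8] D. Handelman, "Random sets and intersections," arXiv:1608.07635, 2016.

[9] A. Pósfai, "Approximation theorems related to the coupon collector's problem," Ph.D. thesis, Univ. Szeged, arXiv:1006.3531, 2010.

[10] V. Zacharovas, "An elementary approach to depoissonization," arXiv:2511.14324, 2025.

[11] H.-K. Hwang, C.-Y. Li, and V. Zacharovas, "Elementary asymptotics for the Stirling numbers of the second kind: The central range," arXiv:2605.29633, 2026.

[12] B. Levin, "A representation for multinomial cumulative distribution functions," *Ann. Statist.*, vol. 9, pp. 1123–1126, 1981.

[13] R. Lebrun, "Efficient time/space algorithm to compute rectangular probabilities of multinomial, multivariate hypergeometric and multivariate Pólya distributions," *Statist. Comput.*, vol. 23, pp. 615–623, 2013.

[14] R. R. Bahadur, "A representation of the joint distribution of responses to n dichotomous items," in *Studies in Item Analysis and Prediction*. Stanford, CA, USA: Stanford Univ. Press, 1961, pp. 158–168.

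[15] B. Roos, "Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion," *Theory Probab. Appl.*, vol. 45, pp. 258–272, 2001.

[16] L. Holst, "Two conditional limit theorems with applications," *Ann. Statist.*, vol. 7, pp. 551–557, 1979.

[17] P. Jacquet and W. Szpankowski, "Analytical depoissonization and its applications," *Theoret. Comput. Sci.*, vol. 201, pp. 1–62, 1998.

[18] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. Amsterdam, The Netherlands: North-Holland, 1977.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[20] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statist. Neerlandica*, vol. 34, pp. 13–18, 1980.

[21] S. Greenberg and M. Mohri, "Tight lower bound on the probability of a binomial exceeding its expectation," *Statist. Probab. Lett.*, vol. 86, pp. 91–98, 2014.
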